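\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\om}{\overline{m}}
\newcommand{\Mixt}{\operatorname{Mixt}}
\newcommand{\rk}{\operatorname{rk}}

\title{Carath\'eodory numbers of hierarchical models\\ with large state spaces}
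\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to first order, the least $m$ for which mixtures of $m$ elements of a given hierarchical model represent all strictly positive distributions, when the number $N$ of variables is fixed and the number of states of each variable tends to infinity. Call two maximal interaction sets linked if their intersection does not separate them in the interaction graph. We show that $m=(1+o(1))|\X|/w$, where $\X$ is the sample space and $w$ is the largest total size of the marginal tables of pairwise linked maximal interaction sets. For $q$-ary variables this gives $m\sim q^{N-k}/\binom Nk$ for the $k$-interaction model, $2\le k<N$, in place of Mont\'ufar's bound $q^{N-k}$. For a tree with matching number $\nu$ it gives $m\sim q^{N-2}/\nu$, which exceeds the parameter counting bound when $N\ge3$.
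\end{abstract}

\section{Introduction}

For a set $\mathcal M$ of probability distributions, let $\Mixt^m(\mathcal M)$ consist of the convex combinations of $m$ elements of $\mathcal M$. We take for $\mathcal M$ a hierarchical model on a finite sample space $\X=\X_1\times\cdots\times\X_N$. Such a model is specified by a collection $\Delta$ of subsets of $[N]=\{1,\dots,N\}$, which we always assume to be closed under taking subsets and to contain all singletons. It is the exponential family
\[
\E_\Delta:=\Big\{p\in\Pcal\colon \log p(x)=\sum_{\lambda\in\Delta}f_\lambda(x_\lambda)\text{ for some }f_\lambda\colon\X_\lambda\to\R\Big\},
\]
where $\Pcal$ is the set of strictly positive distributions on $\X$ and $\X_\lambda=\prod_{i\in\lambda}\X_i$. The $k$-interaction model corresponds to $\Delta_k=\{\lambda\colon|\lambda|\le k\}$.

\begin{problem}\label{prob}
Find the \emph{Carath\'eodory number} $m_\Delta$, the least $m$ with $\Mixt^m(\E_\Delta)=\Pcal$.
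\end{problem}

Mont\'ufar~\cite{M} approached this problem through \emph{$S$-sets}. These are the sets $\Y\subseteq\X$ for which the closure $\overline{\E_\Delta}$ contains all distributions vanishing outside $\Y$. He proved that $m_\Delta$ is at most the number of $S$-sets needed to cover $\X$. His covering by cylinder sets, together with parameter counting, gives
\begin{equation}\label{old}
\frac{|\X|}{\dim\E_\Delta+1}\;\le\; m_\Delta\;\le\;\frac{|\X|}{\max_{\lambda\in\Delta}|\X_\lambda|}\,.
\end{equation}
He showed that the upper bound is exact for independent $q$-ary variables, $q$ a prime power, and he improved it for binary interaction models. General $\Delta$ and non-binary variables were left open, with the expectation that the upper bound for interaction models is not optimal~\cite[Remark~17]{M}.

Much of the related work concerns dimension. Catalisano, Geramita, and Gimigliano~\cite{CGG} computed it for mixtures of binary independence models. Mont\'ufar and Morton~\cite{MM} gave coding conditions under which mixtures of hierarchical models have the expected dimension. Alexandr, Coons, and Sturma~\cite{ACS} studied dimensions and ideals of mixtures of decomposable models. In another direction, Mont\'ufar and Rauh~\cite{MR} represented binary hierarchical models using many hidden variables. To our knowledge, \eqref{old} has remained the best general estimate for large state spaces.

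We show that the asymptotic value of $m_\Delta$ is decided by a separation property of $\Delta$. The inclusion-maximal sets of $\Delta$ are its \emph{generators}. The \emph{interaction graph} $G$ has vertex set $[N]$, and its edges are the two-element sets in $\Delta$.

\begin{definition}
Two distinct generators $\lambda,\mu$ are \emph{linked} if $G$ contains a path from $\lambda\setminus\mu$ to $\mu\setminus\lambda$ which avoids $\lambda\cap\mu$. We call it a \emph{linking path}. A \emph{linked family} is a set of pairwise linked generators, and
\[
w_\Delta:=\max\Big\{\sum_{\lambda\in\Lambda}|\X_\lambda|\colon \Lambda\text{ is a linked family}\Big\}.
\]
\end{definition}

Our main result is Theorem~\ref{main}:
\begin{quote}\em
For fixed $N$ and every $\Delta$, we have $m_\Delta=(1+o(1))\,|\X|/w_\Delta$ as $\min_i|\X_i|\to\infty$.
\end{quote}
No relation between the sizes $|\X_i|$ is assumed. Both bounds in \eqref{old} can be wrong to first order. For a Markov chain of $N\ge2$ variables with $q$ states each, they are asymptotic to $q^{N-2}/(N-1)$ and $q^{N-2}$, whereas $m_\Delta\sim q^{N-2}/\lfloor N/2\rfloor$. Among $q$-ary pairwise models on connected graphs, parameter counting is asymptotically correct exactly when there is no cut vertex. For interaction models we obtain an error term as well (Theorem~\ref{inter}):
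\begin{quote}\em
For fixed $2\le k<N$, the $k$-interaction model of $N$ $q$-ary variables has Carath\'eodory number $q^{N-k}/\binom Nk+O(q^{N-k-1})$.
\end{quote}
Thus the bound $q^{N-k}$ of~\cite[Theorem~16]{M} can be improved, as $q\to\infty$, by the factor $\binom Nk$ and no further. For instance, the no-three-way interaction model of $q\times q\times q$ tables needs $q/3+O(1)$ components.

Our proofs build on the comparison of support sets introduced in~\cite{M}. For the lower bound we delete a small part of $\X$, so that a mixture component supported on the rest can use at most about $w_\Delta$ of its parameters. For the upper bound we construct $S$-sets with about $w_\Delta$ points. There are enough of them to cover $\X$ with little overlap, which we deduce from Kahn's fractional form of the Frankl--R\"odl--Pippenger theorem~\cite{Kahn}.

Section~\ref{sec:pre} collects facts on facial sets. Section~\ref{sec:S} constructs the $S$-sets. Section~\ref{sec:main} contains the results on Problem~\ref{prob}. Three auxiliary lemmas are proved in the Appendix.

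\section{Hierarchical Models and Facial Sets}\label{sec:pre}

We write $q_i=|\X_i|\ge2$, $q=\min_iq_i$, and $\lambda^c=[N]\setminus\lambda$. The projection of $\Y\subseteq\X$ to $\X_\lambda$ is $\Y_\lambda$. Constants implied by $O(\cdot)$ depend only on $N$. Let $V_\Delta\subseteq\R^\X$ be the space of functions $\sum_{\lambda\in\Delta}f_\lambda(x_\lambda)$. Its dimension is $\dim\E_\Delta+1=\sum_{\lambda\in\Delta}\prod_{i\in\lambda}(q_i-1)$, see~\cite{HS}.

A set $\Y\subseteq\X$ is \emph{facial} if it is the zero set of a non-negative function in $V_\Delta$. Facial sets are the vertex sets of the faces of the convex support, or marginal polytope, $Q_\Delta$. The \emph{rank} $\rk\Y$ is the dimension of $\{f|_\Y\colon f\in V_\Delta\}$. We use the following facts.
\begin{itemize}
\item[(F1)] Every element of $\overline{\E_\Delta}$ has the form $\one_\Y\exp(f)$ with $\Y$ facial and $f\in V_\Delta$; see~\cite{GMS,RKA}.
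\item[(F2)] $\Y$ is an $S$-set if and only if it is facial and $\rk\Y=|\Y|$, that is, if and only if it is the vertex set of a simplex face of $Q_\Delta$; see~\cite[Lemma~7]{M}.
\item[(F3)] If $\W$ is facial and $h\in V_\Delta$ is non-negative on $\W$, then $\{x\in\W\colon h(x)=0\}$ is facial. To see this, add to $h$ a large multiple of a non-negative function defining $\W$.
\end{itemize}

Let $\kappa_\Delta$ be the least number of $S$-sets covering $\X$. By (F2), the cylinders $\{x\colon x_{\lambda^c}=y\}$ with $\lambda\in\Delta$ are $S$-sets, so $\kappa_\Delta\le|\X|/|\X_\lambda|$. Also by (F2), an $S$-set restricts to an $S$-set when each $\X_i$ is replaced by a subset. Hence we may enlarge the state spaces when bounding $\kappa_\Delta$ from above. Finally, let $\om_\Delta$ be the least $m$ with $\Mixt^m(\overline{\E_\Delta})=\overline\Pcal$.

\begin{lemma}\label{chain}
For every non-empty $\Z\subseteq\X$,
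\[
\frac{|\Z|}{\max\{\rk\Y\colon\Y\subseteq\Z\text{ facial}\}}\;\le\;\om_\Delta\;\le\; m_\Delta\;\le\;\kappa_\Delta\,.
\]
\end{lemma}
\begin{proof}
See Appendix. The last inequality is due to Mont\'ufar~\cite[Lemma~4]{M}.
\end{proof}

The choice $\Z=\X$ gives the parameter counting bound. To do better we use the following standard consequence of conditional independence.

\begin{lemma}\label{fibre}
Let $\sigma\subseteq[N]$, let $A$ be the vertex set of a connected component of $G-\sigma$, and let $\Y$ be facial. Then each fibre $\{y\in\Y\colon y_\sigma=u\}$ is the Cartesian product of its projections to $\X_A$ and $\X_{A^c}$. If $\Y$ is an $S$-set, one of the two factors has at most one element.
\end{lemma}
\begin{proof}
Take $x,y$ in the fibre and put $z=(x_A,y_{A^c})$ and $z'=(y_A,x_{A^c})$. A set in $\Delta$ that meets $A$ is contained in $A\cup\sigma$. Therefore
\[
f(z)+f(z')=f(x)+f(y)\qquad\text{for all }f\in V_\Delta .
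\]
Choosing for $f$ a non-negative function with zero set $\Y$ shows that $z,z'\in\Y$. If both factors have at least two elements, we can choose $x,y$ so that the four points are distinct. The displayed relation then gives $\rk\Y<|\Y|$.
\end{proof}

Large $S$-sets need not give small coverings.

\begin{example}\label{planes}
Let $\X=[q]^3$ and $\Delta=\Delta_2$. The points agreeing with a given $b\in\X$ in exactly one coordinate form the zero set of $(\sum_i\one[x_i=b_i]-1)^2\in V_\Delta$. Each of them is singled out by the two coordinates in which it differs from $b$. So they form an $S$-set of size $3(q-1)^2$, which is close to $\dim V_\Delta$. Nevertheless, fewer than $q$ such sets never cover $\X$, because in each coordinate some symbol is used by none of the centres $b$.
\end{example}

\section{\emph{S}-sets of Linked Families}\label{sec:S}

The $S$-set in Example~\ref{planes} consists, roughly, of one cylinder for each generator. We will cut the cylinders into pieces that can be moved separately. A few symbols of each variable are reserved to record which piece a point belongs to, and this information is passed along the edges of $G$.

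Fix a linked family $\Lambda$ with $|\Lambda|\ge2$. A set $U\subseteq[N]$ is a \emph{connector} if, for all distinct $\lambda,\mu\in\Lambda$, it contains $\lambda\cap\mu$ and the vertices of some linking path. For instance, $[N]$ is a connector. Given a connector $U$, let $H$ be the subgraph of $G$ induced on $U$. For $\lambda\in\Lambda$ put
\[
\lambda^*:=\lambda\cap U,\qquad \K_\lambda:=\{\text{vertex sets of the connected components of }H-\lambda^*\},
\]
and let $\K:=\bigcup_{\lambda\in\Lambda}\K_\lambda$. For $K\in\K$, let $\partial K$ be the set of vertices of $U\setminus K$ with a neighbour in $K$, and fix a vertex $v_K\in K$. We call $K$ \emph{private} if it belongs to $\K_\lambda$ for only one $\lambda\in\Lambda$.

\begin{lemma}\label{comp}
Let $U$ be a connector and $\lambda\in\Lambda$.
\begin{itemize}
\item[(i)] $\mu^*\not\subseteq\lambda$ for every $\mu\in\Lambda\setminus\{\lambda\}$.
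\item[(ii)] A set $K\in\K$ belongs to $\K_\lambda$ if and only if $\partial K\subseteq\lambda$.
\item[(iii)] If $U$ is an inclusion-minimal connector, then $\K_\lambda$ has a private member, and every $i\in\lambda^*$ lies in $\partial K$ for some private $K\in\K_\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{definition}\label{frame}
Let $T$ be a finite set, whose elements we call types. A \emph{frame} for $(\Lambda,U)$ consists of
\begin{itemize}
\item a set $C_i\subseteq\X_i$ of \emph{plain} symbols and a type map $\tau\colon C_i\to T$, for each $i\in U$;
\item a \emph{key} $s^{K,a}\in\prod_{i\in K}(\X_i\setminus C_i)$ for each $K\in\K$ and $a\in T^{\partial K}$, such that for every $i\in U$ the symbols $s^{K,a}_i$ belonging to different pairs $(K,a)$ with $i\in K$ are different;
\item a vector $z\in\X_{U^c}$.
\end{itemize}
We apply $\tau$ to vectors coordinatewise. For $\lambda\in\Lambda$, let $\Y^\lambda$ be the set of $x\in\X$ with
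\begin{align}
x_i&\in C_i &&\text{for all } i\in\lambda^*,\label{y1}\\
x_K&=s^{K,\tau(x_{\partial K})} &&\text{for all } K\in\K_\lambda,\label{y2}\\
x_i&=z_i &&\text{for all } i\notin U\cup\lambda.\label{y3}
\end{align}
\end{definition}

\begin{lemma}\label{Sset}
For every connector and every frame, $\Y=\bigcup_{\lambda\in\Lambda}\Y^\lambda$ is an $S$-set of $\E_\Delta$.
\end{lemma}
\begin{proof}
For $\sigma\subseteq U$, let $\varphi_\sigma(x)$ be the indicator that $x_i$ is plain for all $i\in\sigma$. For $K\in\K$, let $\psi_K(x)$ be the indicator that $x_{v_K}=s^{K,a}_{v_K}$ for some $a$. The functions $\varphi_{\lambda^*}$, $\varphi_{\partial K}$, and $\psi_K$ belong to $V_\Delta$. For $x\in\Y^\lambda$, the coordinates in $U$ that carry plain symbols are exactly those in $\lambda^*$. By Lemma~\ref{comp}(i),
\begin{equation}\label{which}
\varphi_{\mu^*}(x)=\one[\mu=\lambda]\qquad\text{for }x\in\Y^\lambda,\ \mu\in\Lambda .
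\end{equation}
We show that $\Y$ is facial by applying (F3) four times.

\smallskip\noindent 1. For every pair $(K,a)$, every $i\in K$, and every neighbour $j$ of $i$ in $H$, impose the rule
\[
x_i=s_i^{K,a}\quad\Longrightarrow\quad
\begin{cases}x_j=s_j^{K,a}&\text{if }j\in K,\\
x_j\in C_j\text{ and }\tau(x_j)=a_j&\text{if }j\in\partial K.\end{cases}
\]
The number of violated rules is a function in $V_\Delta$, so the set $\W_1$ of points obeying all rules is facial. It contains $\Y$. Indeed, if $x\in\Y^\lambda$ and $x_i=s_i^{K,a}$, then $i\in U\setminus\lambda$, and \eqref{y2} and the distinctness of the keys force $K\in\K_\lambda$ and $a=\tau(x_{\partial K})$. Since each $K$ is connected, every $x\in\W_1$ satisfies
\begin{equation}\label{spread}
\psi_K(x)=1\quad\Longrightarrow\quad\varphi_{\partial K}(x)=1\ \text{ and }\ x_K=s^{K,\tau(x_{\partial K})}.
\end{equation}

\smallskip\noindent 2. By \eqref{spread}, each summand of $\sum_{K\in\K}(\varphi_{\partial K}-\psi_K)$ is non-negative on $\W_1$. Let $\W_2\subseteq\W_1$ be the facial set on which the sum vanishes. If $x\in\Y^\lambda$ and $\varphi_{\partial K}(x)=1$, then $\partial K\subseteq\lambda$. So $K\in\K_\lambda$ by Lemma~\ref{comp}(ii), and $\psi_K(x)=1$. Hence $\Y\subseteq\W_2$.

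\smallskip\noindent 3. Let $x\in\W_2$ and $\varphi_{\lambda^*}(x)=1$. Then $\psi_K(x)=\varphi_{\partial K}(x)=1$ for all $K\in\K_\lambda$, so $x$ satisfies \eqref{y1} and \eqref{y2}. In particular $\varphi_{\mu^*}(x)=0$ for $\mu\ne\lambda$. Thus $1-\sum_{\lambda\in\Lambda}\varphi_{\lambda^*}$ is non-negative on $\W_2$. Its zero set $\W_3\subseteq\W_2$ is facial and contains $\Y$ by \eqref{which}. Each point of $\W_3$ satisfies \eqref{y1} and \eqref{y2} for exactly one $\lambda$.

\smallskip\noindent 4. A vertex $i\notin U$ lies in at most one member of $\Lambda$. Put $h_i=(1-\varphi_{\lambda^*})\one[x_i\ne z_i]$ if $i\in\lambda\in\Lambda$, and $h_i=\one[x_i\ne z_i]$ if $i$ lies in no member. These functions are non-negative and belong to $V_\Delta$. On $\W_3$ their vanishing is equivalent to \eqref{y3}. So $\Y$ is facial.

\smallskip
Finally, let $y\in\Y^\lambda$. If $x\in\Y$ and $x_\lambda=y_\lambda$, then $x\in\Y^\lambda$ by \eqref{which}, and $x=y$ by \eqref{y2} and \eqref{y3}. Hence $\one[x_\lambda=y_\lambda]\in V_\Delta$ restricts on $\Y$ to the indicator of $y$. This gives $\rk\Y=|\Y|$, and (F2) applies.
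\end{proof}

\begin{example}
For the chain $1-2-3-4$, take $\Lambda=\{\{1,2\},\{3,4\}\}$ and $U=\{2,3\}$. In $\Y^{\{1,2\}}$, the symbol $x_1$ is arbitrary, $x_2$ is plain, $x_3$ is a key recording the type of $x_2$, and $x_4=z_4$. The set $\Y^{\{3,4\}}$ is its mirror image. With $q$ states per variable and boundedly many symbols that are not plain, the union has $2q^2-O(q)$ points.
\end{example}

\section{Carath\'eodory Numbers of Hierarchical Models}\label{sec:main}

\subsection{General Models}

\begin{theorem}\label{main}
For every $N$ and $\varepsilon>0$ there is a $q_0$ such that, for every $\Delta$ on $[N]$ and all state spaces with $\min_i|\X_i|\ge q_0$,
\[
(1-\varepsilon)\frac{|\X|}{w_\Delta}\;\le\;\om_\Delta\;\le\; m_\Delta\;\le\;\kappa_\Delta\;\le\;(1+\varepsilon)\frac{|\X|}{w_\Delta}\,.
\]
Moreover, the largest number of vertices of a simplex face of $Q_\Delta$ lies between $(1-\varepsilon)w_\Delta$ and $(1+\varepsilon)w_\Delta$.
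\end{theorem}

We begin with the lower bound. Put $\delta=(2/q)^{1/3}$.

\begin{lemma}\label{rect}
If $q\ge3$, then for all $i<j$ there is a set $R_{ij}\subseteq\X_i\times\X_j$ of size at most $2\delta q_iq_j$ which meets every product $B_i\times B_j\subseteq\X_i\times\X_j$ with $|B_i|\ge\delta q_i$ and $|B_j|\ge\delta q_j$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{proposition}\label{lower}
If $N^2\delta<1$, then
\[
\om_\Delta\ge\frac{1-N^2\delta}{1+N2^N\delta}\cdot\frac{|\X|}{w_\Delta}\,,
\]
and every $S$-set has at most $(1+N2^N\delta)\,w_\Delta$ elements.
\end{proposition}
\begin{proof}
The hypothesis implies $q\ge3$. Let
\[
\Z=\{x\in\X\colon(x_i,x_j)\notin R_{ij}\text{ for all }i<j\},
\]
so that $|\Z|\ge(1-N^2\delta)|\X|$. Let $\Y$ be a facial subset of $\Z$ or an arbitrary $S$-set. By Lemma~\ref{chain} and (F2), it suffices to prove $\rk\Y\le(1+N2^N\delta)w_\Delta$.

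For a generator $\lambda$, call $u\in\Y_\lambda$ \emph{thick} if, for each $i\in\lambda$, at least $\delta q_i$ points of $\Y_\lambda$ agree with $u$ outside coordinate $i$. Let $\Theta_\lambda\subseteq\Y_\lambda$ be the set of thick points. There are $|\X_\lambda|/q_i$ lines in direction $i$ in $\X_\lambda$, so
\begin{equation}\label{thin}
|\Y_\lambda\setminus\Theta_\lambda|\le N\delta|\X_\lambda| .
\end{equation}

We claim that for every $x\in\X$ the generators $\lambda$ with $x_\lambda\in\Theta_\lambda$ form a linked family. Suppose that two of them, $\lambda$ and $\mu$, are not linked. Put $\sigma=\lambda\cap\mu$ and choose $i\in\lambda\setminus\mu$ and $j\in\mu\setminus\lambda$, say with $i<j$. These vertices lie in different components of $G-\sigma$. Let $B_i$ and $B_j$ be the sets of values taken by the coordinates $i$ and $j$ on the fibre $\{y\in\Y\colon y_\sigma=x_\sigma\}$. Thickness gives $|B_i|\ge\delta q_i>1$ and $|B_j|\ge\delta q_j>1$. Apply Lemma~\ref{fibre} to the component containing $i$. Its second part shows that $\Y$ is not an $S$-set. Its first part shows that every pair in $B_i\times B_j$ occurs as $(y_i,y_j)$ with $y\in\Y$. One of these pairs lies in $R_{ij}$, so $\Y\not\subseteq\Z$. This contradiction proves the claim.

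Averaging over $x\in\X$, with sums running over all generators, we obtain
\[
\sum_\lambda|\Theta_\lambda|=\frac1{|\X|}\sum_{x\in\X}\ \sum_{\lambda\colon x_\lambda\in\Theta_\lambda}|\X_\lambda|\le w_\Delta .
\]
The functions of $x_\lambda$ restrict on $\Y$ to a space of dimension $|\Y_\lambda|$. There are at most $2^N$ generators, and each has $|\X_\lambda|\le w_\Delta$. So \eqref{thin} yields
$\rk\Y\le\sum_\lambda|\Y_\lambda|\le w_\Delta+N2^N\delta\,w_\Delta$.
\end{proof}

For the upper bound we use the following covering theorem.

\begin{theorem}[Kahn~\cite{Kahn}; see also~\cite{KK}]\label{kahn}
For every $\ell\in\mathbb N$ and $\eta>0$ there is an $\alpha>0$ with the following property. Consider a finite hypergraph whose edges $E$ have at most $\ell$ vertices and carry weights $\omega(E)\ge0$. Suppose that $\sum_{E\ni v}\omega(E)\ge1$ for every vertex $v$, and that $\sum_{E\supseteq\{u,v\}}\omega(E)\le\alpha$ for all vertices $u\ne v$. Then at most $(1+\eta)\sum_E\omega(E)$ edges suffice to cover all vertices.
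\end{theorem}

The sizes of our $S$-sets are unbounded. We therefore group the points of $\X$ into cells, and construct a random frame whose $S$-set contains a bounded number of prescribed cells.

\begin{proposition}\label{upper}
Fix $\Delta$ and a non-empty linked family $\Lambda$, and put $w=\sum_{\lambda\in\Lambda}|\X_\lambda|$. Then $\kappa_\Delta\le(1+o(1))|\X|/w$ as $\min_i|\X_i|\to\infty$.
\end{proposition}
\begin{proof}
Let $t=|\Lambda|$. If $t=1$, cylinders suffice. Let $t\ge2$ and fix an inclusion-minimal connector $U$. For each $\lambda\in\Lambda$, use Lemma~\ref{comp}(iii) to assign every $i\in\lambda^*$ to a private $K\in\K_\lambda$ with $i\in\partial K$. Let $D_K\subseteq\partial K$ be the set of vertices assigned to $K$; it is empty if $K$ is not private. Then $\lambda^*$ is the disjoint union of the sets $D_K$, $K\in\K_\lambda$.

\medskip\noindent\emph{1. Cells.} Fix an integer $r\ge2$. Round the numbers $q_i$, $i\in U$, up to multiples $r^2n_i$ of $r^2$. This multiplies $|\X|/w$ by at most $(1+r^2/q)^N=1+o(1)$. So we may assume
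\[
\X_i=\ZZ_r\times[r]\times[n_i]\qquad(i\in U).
\]
We call the three entries of a symbol its \emph{colour}, \emph{zone}, and \emph{number}. Its type $\tau$ is the pair (colour, zone), an element of $T=\ZZ_r\times[r]$. For a vector of symbols, types, or colours, let $\chi\in\ZZ_r$ denote the sum of the colours of its coordinates in $U$.

The integers $\lfloor(r+t)|\X_\lambda|/w\rfloor$, $\lambda\in\Lambda$, add up to at least $r$. Hence $\ZZ_r$ is a disjoint union of sets $J_\lambda$, some possibly empty, with
\begin{equation}\label{J}
|J_\lambda|\le(r+t)|\X_\lambda|/w .
\end{equation}
A \emph{cell} is a triple $(\lambda,a,y)$ with $\lambda\in\Lambda$, $a\in T^{\lambda^*}$, $y\in\X_{\lambda^c}$, and $\chi(a)+\chi(y)\in J_\lambda$. It stands for the set $\{x\colon\tau(x_{\lambda^*})=a,\ x_{\lambda^c}=y\}$. The cells partition $\X$.

\medskip\noindent\emph{2. A random frame.} Make the following four choices independently.
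\begin{itemize}
\item Choose $z\in\X_{U^c}$ uniformly.
\item Choose $\zeta\in[r]^U$ uniformly. The plain symbols $C_i$ are those whose zone is not $\zeta_i$.
\item Independently for each $i\in U$, choose a uniformly random injection $\iota_i$ from the set $\{(K,a)\colon i\in K\in\K,\ a\in T^{\partial K}\}$ into $[n_i]$. This is possible when $q$ is large.
\item Choose vectors $\beta^K\in\ZZ_r^K$, first independently and uniformly for all $K\in\K$ that are not private. Then, for each $\lambda$, choose the vectors belonging to the private members of $\K_\lambda$ uniformly, subject to $\sum_{K\in\K_\lambda}\chi(\beta^K)\in J_\lambda$. If $J_\lambda$ is empty, omit this condition.
\end{itemize}
Since $\K_\lambda$ has a private member, the number of options in the last step does not depend on the earlier choices. So if $J_\lambda\ne\emptyset$, then $(\beta^K)_{K\in\K_\lambda}$ is uniform on the $|J_\lambda|\,r^{|U\setminus\lambda|-1}$ vectors in $\ZZ_r^{U\setminus\lambda}$ with sum in $J_\lambda$. Define the keys by
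\[
s_i^{K,a}=\Big(\beta_i^K-\one[i=v_K]\,\chi(a_{D_K}),\ \ \zeta_i,\ \ \iota_i(K,a)\Big).
\]
These symbols are not plain, and they are distinct for each $i$. So we have a frame.

Say that the frame \emph{captures} the cell $(\lambda,a,y)$ if the zone of $a_i$ differs from $\zeta_i$ for all $i\in\lambda^*$, $y_K=s^{K,a_{\partial K}}$ for all $K\in\K_\lambda$, and $y_i=z_i$ for all $i\notin U\cup\lambda$. Such a cell is contained in $\Y^\lambda$. By Lemma~\ref{Sset}, all cells captured by one frame lie in one $S$-set. At most one cell is captured for each $(\lambda,a)$, hence at most $\ell=tr^{2N}$ in total.

\medskip\noindent\emph{3. One cell.} Consider the event that a given cell $(\lambda,a,y)$ is captured. Its colour conditions prescribe one value of $(\beta^K)_{K\in\K_\lambda}$, whose sum is
\[
\chi(y)+\sum_{K\in\K_\lambda}\chi(a_{D_K})=\chi(y)+\chi(a)\in J_\lambda .
\]
Multiplying the probabilities of the conditions on colours, zones, numbers, and $z$, we find that the cell is captured with probability
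\[
\frac{r^{1-|U\setminus\lambda|}}{|J_\lambda|}\cdot\frac{(1-1/r)^{|\lambda^*|}}{r^{|U\setminus\lambda|}}\cdot\prod_{i\in U\setminus\lambda}\frac1{n_i}\cdot\prod_{i\notin U\cup\lambda}\frac1{q_i}
=\Big(1-\frac1r\Big)^{|\lambda^*|}\frac{r}{|J_\lambda|}\,\frac{|\X_\lambda|}{|\X|}\,.
\]
This is at most $rw/|\X|$. By \eqref{J}, it is at least
\[
\rho:=\Big(1-\frac1r\Big)^N\frac r{r+t}\,\frac w{|\X|}\,.
\]

\medskip\noindent\emph{4. Two cells.} Let $(\lambda,a,y)$ and $(\mu,b,y')$ be distinct cells. If $(\lambda,a)=(\mu,b)$, they are never both captured. Otherwise there is a $K\in\K_\mu$ such that $(K,b_{\partial K})$ is none of the pairs $(K',a_{\partial K'})$, $K'\in\K_\lambda$. Indeed, if $\mu\ne\lambda$, take a private $K$. If $\mu=\lambda$, take $i\in\lambda^*$ with $a_i\ne b_i$ and a $K$ with $i\in\partial K$. Both choices exist by Lemma~\ref{comp}(iii).

Let $v\in K$. Capturing the second cell prescribes $\iota_v(K,b_{\partial K})$. Capturing the first prescribes at most one value of $\iota_v$, at a different argument. Therefore both cells are captured with probability at most
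\begin{equation}\label{pair}
\frac{rw}{|\X|}\cdot\frac1{\min_{i\in U}n_i-1}\,.
\end{equation}

\medskip\noindent\emph{5. The covering.} Form the hypergraph whose vertices are the cells and whose edges are the possible non-empty sets of captured cells. Let $\omega(E)$ be $1/\rho$ times the probability that $E$ is the captured set. The total weight is at most $1/\rho$, and each vertex has weight at least one by step~3. For fixed $r$, the edge sizes are bounded by $\ell$, and \eqref{pair} divided by $\rho$ tends to zero as $q\to\infty$. Theorem~\ref{kahn} gives
\[
\kappa_\Delta\le\frac{1+o(1)}\rho=(1+o(1))\Big(1-\frac1r\Big)^{-N}\Big(1+\frac tr\Big)\frac{|\X|}w\,.
\]
Since $r$ can be arbitrarily large, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For given $N$ there are finitely many pairs $(\Delta,\Lambda)$, so Proposition~\ref{upper} holds uniformly over them. Together with Lemma~\ref{chain} and Proposition~\ref{lower}, it gives the chain of inequalities. The largest $S$-set has at least $|\X|/\kappa_\Delta$ elements, and Proposition~\ref{lower} bounds it from above. By (F2), this proves the statement on simplex faces.
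\end{proof}

\begin{remark}
The lower bound is proved for $\om_\Delta$, so it applies even if one only asks that $\Mixt^m(\E_\Delta)$ be dense in $\Pcal$. Its relative error is $O(q^{-1/3})$. We have not estimated the rate in Proposition~\ref{upper}, and we make no claim for fixed state spaces and growing $N$.
\end{remark}

\subsection{Equal State Spaces and Graph Models}

Let $\X=[q]^N$ and $k=\max_{\lambda\in\Delta}|\lambda|$. Let $t_\Delta$ be the number of $k$-element sets in $\Delta$, and let $c_\Delta$ be the largest number of them that are pairwise linked. Then $\dim V_\Delta=t_\Delta q^k+O(q^{k-1})$ and $w_\Delta=c_\Delta q^k+O(q^{k-1})$. Theorem~\ref{main} gives the following.

\begin{corollary}\label{equal}
For fixed $\Delta$ and $q\to\infty$,
\[
m_\Delta\sim q^{N-k}/c_\Delta .
\]
The lower bound in \eqref{old} is asymptotically tight if and only if all $k$-element sets in $\Delta$ are pairwise linked. The upper bound is asymptotically tight if and only if no two of them are linked.
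\end{corollary}

For the independence model $G$ has no edges, so $c_\Delta=1$. This agrees with the value $q^{N-1}$ in~\cite[Theorem~13]{M}.

\begin{corollary}
Let $\Delta$ be the pairwise model of a fixed connected graph $G$ on $N\ge2$ vertices, so that the generators are the edges of $G$. Let $\X=[q]^N$ and $q\to\infty$.
\begin{itemize}
\item If $G$ is a tree with matching number $\nu$, then $m_\Delta\sim q^{N-2}/\nu$.
\item $m_\Delta\sim q^{N-2}/|E(G)|$ if and only if $G$ has no cut vertex.
\item $m_\Delta\sim q^{N-2}$ if and only if $G$ is a star.
\end{itemize}
\end{corollary}
\begin{proof}
Disjoint edges are linked, because $G$ is connected. Two edges $\{u,v\}$ and $\{v,u'\}$ are linked exactly when $u$ and $u'$ lie in the same component of $G-v$. So the linked families of a tree are its matchings, and all edges of $G$ are pairwise linked exactly when there is no cut vertex. A connected graph without two disjoint edges is a star or a triangle, and these have $c_\Delta=1$ and $c_\Delta=3$, respectively.
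\end{proof}

\begin{example}
Consider Markov chains of order $k-1$, where $2\le k\le N$. The generators are the $N-k+1$ intervals of length $k$ in $[N]$. Consecutive intervals are separated by their intersection. Any other two are linked, since deleting at most $k-2$ consecutive vertices leaves $G$ connected. Hence, as $q\to\infty$,
\[
m_\Delta\sim\frac{q^{N-k}}{\lceil(N-k+1)/2\rceil}\,.
\]
When $N-k$ is odd, this is asymptotically twice the parameter counting bound.
\end{example}

\subsection{Interaction Models}

When all pairs of variables interact, a Reed--Solomon type code~\cite{RS} can replace the random frames. The covering is then explicit and does not use Theorem~\ref{kahn}.

\begin{theorem}\label{inter}
Let $\X=[q]^N$, $\Delta\supseteq\Delta_2$, and $k=\max_{\lambda\in\Delta}|\lambda|$ with $2\le k<N$. Then each of $\om_\Delta$, $m_\Delta$, and $\kappa_\Delta$ equals
\[
q^{N-k}/t_\Delta+O(q^{N-k-1}),
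\]
where the implied constant depends only on $N$. For the $k$-interaction model, $t_\Delta=\binom Nk$.
\end{theorem}
\begin{proof}
Write $t=t_\Delta$. The lower bound is Lemma~\ref{chain} with $\Z=\X$. It remains to bound $\kappa_\Delta$, and we may assume that $t\ge2$ and that $q$ is large. Since $G$ is complete, the $k$-element sets in $\Delta$ form a linked family $\Lambda$. For the connector $U=[N]$ we have $\K_\lambda=\{\lambda^c\}$ and $\partial(\lambda^c)=\lambda$.

Choose $n\equiv1\pmod{N!}$ with $q/t\le n<q/t+N!$. Enlarge every state space to the group $\ZZ_t\times\ZZ_n$. We call the two entries of a symbol its colour and its number, and we take the colour as its type. As before, $\chi$ denotes the sum of colours. Let
\[
\mathcal B=\{(f(1),\dots,f(N))\colon f\in\ZZ_n[\xi],\ \deg f<N-k\}\subseteq\ZZ_n^N .
\]
Differences of distinct elements of $[N]$ are units modulo $n$. By Vandermonde's determinant, $\mathcal B$ projects bijectively onto any $N-k$ coordinates. It is a group containing the $n$ constant vectors.

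Fix a bijection $e\colon\Lambda\to\ZZ_t$, and put $L=t^{k+1}$ and $M=t^{N-k-1}$. Give the $L$ pairs $(\lambda,a)$ with $\lambda\in\Lambda$ and $a\in\ZZ_t^\lambda$ distinct labels $\iota(\lambda,a)\in[L]$. For each such pair, list the $M$ vectors $\gamma\in\ZZ_t^{\lambda^c}$ with $\chi(a)+\chi(\gamma)=e(\lambda)$ as $\gamma^{\lambda,a,1},\dots,\gamma^{\lambda,a,M}$. For $n>L$, each $(b,l)\in\mathcal B\times[M]$ defines a frame by
\[
C_i=\ZZ_t\times\big(\ZZ_n\setminus(b_i+[L])\big),\qquad s_i^{\lambda^c,a}=\big(\gamma_i^{\lambda,a,l},\ b_i+\iota(\lambda,a)\big).
\]
Lemma~\ref{Sset} turns these frames into $n^{N-k}M=q^{N-k}/t+O(q^{N-k-1})$ $S$-sets.

Given $x\in\X$, choose $\lambda$ with $e(\lambda)=\chi(x)$, and let $a$ be the colour vector of $x_\lambda$. Exactly one $(b,l)$ has $s^{\lambda^c,a}=x_{\lambda^c}$. The corresponding $S$-set contains $x$, unless $x_i\notin C_i$ for some $i\in\lambda$. In that case the number of $x_j$ lies in $b_j+[L]$ for every $j\in\lambda^c\cup\{i\}$.

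Fix $\lambda$ and $i\in\lambda$. As $b$ ranges over $\mathcal B$, the vector $(b_j-b_i)_{j\in\lambda^c}$ takes at most $n^{N-k-1}$ values, since it does not change when a constant vector is added to $b$. So on the exceptional points belonging to $(\lambda,i)$, the vector $d=(x_j-x_i)_{j\in\lambda^c}$ takes at most $t^{N-k}L^{N-k+1}n^{N-k-1}$ values. For each $d$, the set
\[
\{x\colon x_j-x_i=d_j\text{ for all }j\in\lambda^c\}
\]
is an $S$-set: it is defined by conditions on pairs of coordinates, and each of its points is determined by $x_\lambda$. Thus $O(q^{N-k-1})$ further $S$-sets complete the covering.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{chain}]
Put $m=\om_\Delta$. In a mixture with support $\Z$, every component of positive weight is supported within $\Z$. By (F1), and since $V_\Delta$ contains the constants, every vector in $\R_{>0}^\Z$ has the form $\sum_{j=1}^m\one_{\Y_j}\exp(f_j)$. Here $f_j\in V_\Delta$, and the sets $\Y_j\subseteq\Z$ are facial, possibly empty. For fixed $\Y_1,\dots,\Y_m$, these sums form a smooth image of a vector space of dimension $\sum_j\rk\Y_j$. Such an image has measure zero in $\R^\Z$ if this dimension is less than $|\Z|$. There are finitely many choices of the sets, so one of them has $\sum_j\rk\Y_j\ge|\Z|$. This proves the first inequality.

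The second holds because $\Mixt^m(\overline{\E_\Delta})$ is compact for every $m$, and $\Pcal$ is dense in $\overline\Pcal$.

For completeness we give a short proof of the third. Subsets of $S$-sets are $S$-sets, so $\X$ has a partition into $S$-sets $\Y_1,\dots,\Y_\kappa$ with $\kappa=\kappa_\Delta$. By (F2) there are non-negative $g_j\in V_\Delta$ with zero set $\Y_j$, and linear maps $I_j\colon\R^\X\to V_\Delta$ with $I_jf=f$ on $\Y_j$. Given $p\in\Pcal$, define on the box $B=\{u\in\R^\X\colon p/2\le u\le p\}$ the map
\[
\Phi_\theta(u)=\sum_{j=1}^\kappa\exp(I_j\log u-\theta g_j).
\]
Then $\Phi_\theta(u)-u$ is non-negative and tends to zero uniformly on $B$ as $\theta\to\infty$. For large $\theta$, the continuous map $u\mapsto p-(\Phi_\theta(u)-u)$ therefore sends $B$ into itself. By Brouwer's theorem it has a fixed point $u$. Then $p=\Phi_\theta(u)$, and normalizing the summands writes $p$ as a mixture of $\kappa$ elements of $\E_\Delta$.
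\end{proof}

\begin{proof}[Proof of Lemma~\ref{comp}]
Let $\mu\in\Lambda\setminus\{\lambda\}$. A linking path in $U$ has an end in $\mu^*\setminus\lambda$, which proves (i). The set $\mu^*\setminus\lambda$ is a clique, so it lies in a single component $K_\mu\in\K_\lambda$. All vertices of $\lambda\cap\mu$ belong to $U$ and are adjacent to this clique. Moreover, if we follow the linking path from its end in $\mu\setminus\lambda$, the first vertex of $\lambda$ that we meet lies in $\partial K_\mu\setminus\mu$. Hence
\begin{equation}\label{strict}
\lambda\cap\mu\subseteq\partial K_\mu\qquad\text{and}\qquad\partial K_\mu\not\subseteq\mu .
\end{equation}

For (ii), note that $K\in\K_\lambda$ implies $\partial K\subseteq\lambda$. Since $\lambda$ is arbitrary, it remains to show that $K\in\K_\lambda$ and $\partial K\subseteq\mu$ imply $K\in\K_\mu$. By \eqref{strict} we have $K\ne K_\mu$, so $K$ is disjoint from $\mu$. As $K$ is connected and $\partial K\subseteq\mu^*$, it is a component of $H-\mu^*$.

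For (iii), let $K\in\K_\lambda$ have an inclusion-maximal boundary among the members of $\K_\lambda$. If $K$ also belonged to $\K_\mu$ with $\mu\ne\lambda$, then $\partial K\subseteq\lambda\cap\mu\subsetneq\partial K_\mu$ by \eqref{strict}, contrary to maximality. So $K$ is private. It now suffices to show that every $i\in\lambda^*$ has a neighbour in $U\setminus\lambda$. For then $i$ lies in the boundary of a member of $\K_\lambda$, and hence in a maximal such boundary.

Suppose that all neighbours of $i$ in $H$ lie in $\lambda$. By \eqref{strict}, $i$ belongs to no other member of $\Lambda$. Take any two members of $\Lambda$ and a shortest path in $H$ linking them. The vertex $i$ is not interior to this path, because its neighbours are pairwise adjacent. If $i$ were an end, then one of the two members would be $\lambda$. The adjacent vertex of the path would also lie in $\lambda$ and outside the other member, so deleting $i$ would give a shorter linking path. Thus all these paths avoid $i$, and $U\setminus\{i\}$ is a connector. This contradicts the minimality of $U$.
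\end{proof}

\begin{proof}[Proof of Lemma~\ref{rect}]
Include each element of $\X_i\times\X_j$ independently with probability $\delta<1$. By Markov's inequality, the resulting set has more than $2\delta q_iq_j$ elements with probability at most $1/2$. Since $\delta^3q_iq_j=2q_iq_j/q\ge q_i+q_j$, the probability that it misses one of the products in question is at most
\[
2^{q_i+q_j}(1-\delta)^{\delta^2q_iq_j}\le(2/e)^{q_i+q_j}<1/2 .
\]
So some outcome has both required properties.
\end{proof}

\end{document}
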